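# Self-adaptive projection methods for strongly monotone variational inequalities: convergence without continuity and optimal rates under a Hölder condition at the solution

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Liu and Gibali run the projection method with step size $\eta_n/L_n^2$, where $\eta_n$ and $L_n$ are secant estimates of the strong monotonicity and Lipschitz constants. We ask what this rule computes when there is no Lipschitz constant to estimate. For every $\eta$-strongly monotone operator, continuous or not, the iterates converge in norm. The limit may be wrong, and we give a sharp bound for its error.

We then modify the rule, without adding parameters or operator evaluations. Suppose that $F$ is locally bounded and that $\|Fx-Fx^*\|\le M\|x-x^*\|^\alpha$ near the solution $x^*$. The error of the new method is $O(n^{-1/(2-2\alpha)})$ for $0<\alpha<1$, and asymptotically at most $\exp(-cn\eta^2/M^2)$ for $\alpha=1$. In infinite dimensions no deterministic method improves these rates on this class, apart from constants depending on $\alpha$.

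**MSC:** 47J20; 47H05; 65K15; 90C60

**Keywords:** Variational inequalities; Self-adaptive iterative methods; Strongly monotone; Hölder condition; Lower complexity bounds

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:C\to\mathcal H$ be $\eta$-strongly monotone with $\eta>0$:

$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\quad\forall x,y\in C.$$

The variational inequality $VI(C,F)$ asks for $x^*\in C$ with $\langle Fx^*,x-x^*\rangle\ge0$ for all $x\in C$. The gradient projection method is

$$x_{n+1}=P_C(x_n-\lambda_nFx_n).\tag{1.1}$$

If $F$ is $L$-Lipschitz, the step $\lambda_n=\eta/L^2$ gives linear convergence. He, Liu and Gibali [5] replaced $\eta$ and $L$ by the smallest and largest secant quotients $\eta_n$ and $L_n$ observed so far. They proved strong convergence when $F$ is Lipschitz on bounded sets.

Their rule makes sense for every strongly monotone operator. Moreover, the constant-step method uses the Lipschitz inequality only between $x_n$ and $x^*$. This is the case $\alpha=1$ of the condition

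$$\|Fx-Fx^*\|\le M\|x-x^*\|^\alpha\quad\text{for all }x\in C\text{ near }x^*,\tag{1.2}$$

which allows discontinuities arbitrarily close to $x^*$. Two questions follow. *What does the step $\eta_n/L_n^2$ compute when there is no Lipschitz constant for $L_n$ to find? Can a rule of the same form find the constant in (1.2) instead, although $x^*$ is unknown?*

Earlier work covers neighboring cases. Diminishing steps converge when $F$ is bounded on $C$ [6]. Adaptive methods with an extra averaging or correction term treat locally Lipschitz monotone operators [9, 13]. For gradients of convex functions, other secant rules work for every Hölder exponent [12]. Chen, Kelley and Wang [2] reach accuracy $\varepsilon$ in $O(\varepsilon^{2\alpha-2}\log(1/\varepsilon))$ projection steps for sums of Hölder operators. They need strong monotonicity only relative to $x^*$, but their step depends on $\varepsilon$ and on the constants.

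For Lipschitz operators, $O((L/\eta)\log(1/\varepsilon))$ evaluations suffice [11], so the square in $\eta/L^2$ looks wasteful. Guille-Escuret et al. [4] showed that the square is unavoidable when both the Lipschitz and the monotonicity inequality hold only relative to the solution. Their class contains nonmonotone operators, so this does not settle the monotone case.

We prove the following.

1. The method of [5] always converges in norm to some point $z$, and $\|z-x^*\|\le h(z)^2/\eta^2$. Here $x^*$ is the weak solution of Lemma 2.1, and $h(z)\in[0,\infty]$ is the local $1/2$-Hölder constant of $F$ at $z$. The constant in this bound is sharp, and $z$ can differ from $x^*$ even when $F$ is affine near $x^*$. For locally $\alpha$-Hölder $F$ with $1/2<\alpha<1$, the exact worst-case order of the error is $n^{1-1/(2-2\alpha)}$.

2. A modified rule converges to $x^*$ for every locally bounded $F$. If (1.2) also holds, its error is $O(n^{-1/(2-2\alpha)})$ for $0<\alpha<1$, and it converges linearly for $\alpha=1$. For strongly monotone operators this removes both the logarithm and the tuning in [2].

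3. In infinite dimensions these rates are optimal under (1.2) among all deterministic methods, including their dependence on $M/\eta$. For $\alpha=1$, order $(M/\eta)^2\log(1/\varepsilon)$ evaluations are necessary, although $F$ is strongly monotone on all of $C$.

Section 2 collects the tools. Section 3 analyzes the method of [5]. Section 4 contains the modified method and the lower bound. Section 5 gives three examples, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $F:C\to\mathcal H$ is $\eta$-strongly monotone. Continuity is assumed only where stated.

**Lemma 2.1** *There is a unique $x^*\in C$, called the weak solution, such that*

$$\langle Fx,x-x^*\rangle\ge\eta\|x-x^*\|^2,\quad\forall x\in C.\tag{2.1}$$

*Every solution of $VI(C,F)$ equals $x^*$. If $F$ is continuous at $x^*$, then $x^*$ is a solution.*

*Proof* The Debrunner–Flor theorem ([3]; see [1, Chap. 21]) gives, for every monotone $G:C\to\mathcal H$, a point $x^*\in C$ with $\langle Gx+x^*,x-x^*\rangle\ge0$ on $C$. Take $G=F/\eta-I$. For uniqueness, add the inequalities (2.1) for two weak solutions at their midpoint. A solution satisfies (2.1) by strong monotonicity. For the last claim, put $x=x^*+t(y-x^*)$ in (2.1), divide by $t$, and let $t\downarrow0$. ∎

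For $x\in C$, let $\rho(x)$ be the least nonnegative number such that $\langle Fx,x-y\rangle\le\rho(x)\|x-y\|$ for all $y\in C$. Then

$$\eta\|x-x^*\|\le\rho(x)\le\|Fx\|.\tag{2.2}$$

For a sequence in $C$ we write $e_n=\|x_n-x^*\|$, $d_n=\|x_{n+1}-x_n\|$ and $\rho_n=\rho(x_n)$.

**Lemma 2.2** *If (1.1) holds with $\lambda_n>0$, then for all $y\in C$,*

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-d_n^2-2\lambda_n\langle Fx_n,x_{n+1}-y\rangle,\tag{2.3}$$

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\lambda_n\langle Fx_n,x_n-y\rangle+\lambda_n^2\rho_n^2,\tag{2.4}$$

$$d_n\le\lambda_n\rho_n,\qquad\rho_{n+1}\le\|Fx_{n+1}-Fx_n+(x_n-x_{n+1})/\lambda_n\|.\tag{2.5}$$

*Proof* The projection satisfies $\langle x_n-\lambda_nFx_n-x_{n+1},x_{n+1}-y\rangle\ge0$. This is equivalent to (2.3), and it implies the second part of (2.5). Now use $\langle Fx_n,x_n-x_{n+1}\rangle\le\rho_nd_n$ in (2.3). This gives (2.4) and, for $y=x_n$, the first part of (2.5). ∎

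The next lemma replaces any boundedness assumption on $F$. Its use of Baire's theorem is modeled on the proof that monotone operators are locally bounded at interior points [14], but $C$ may have empty interior.

**Lemma 2.3** *If (1.1) holds with $\lambda_n>0$ and $\sum\lambda_n^2\rho_n^2<\infty$, then $\{x_n\}$ converges in norm. If also $\sum\lambda_n=\infty$, the limit is $x^*$.*

*Proof* By (2.1) and (2.4), $e_{n+1}^2\le e_n^2-2\eta\lambda_ne_n^2+\lambda_n^2\rho_n^2$. Hence $e_n$ converges and $\sum\lambda_ne_n^2<\infty$. This settles the case $\sum\lambda_n=\infty$.

Suppose that $\sum\lambda_n<\infty$. The closed sets

$$C_k=\{y\in C:\langle Fx_n,y-x_n\rangle\le k\text{ for all }n\},\quad k\ge1,$$

cover $C$, because $\langle Fx_n,y-x_n\rangle\le\|Fy\|\|y-x_n\|$ and $\{x_n\}$ is bounded. By Baire's theorem, some $C_k$ contains a relative neighborhood of a point $y_0\in C$. The numbers $b_n=k+\langle Fx_n,x_n-y_0\rangle$ are nonnegative. Summing (2.4) with $y=y_0$ gives $\sum\lambda_nb_n<\infty$.

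Choose $t\in(0,1]$ so that $(1-t)y_0+tx_m\in C_k$ for every $m$. This inclusion says that

$$t\langle Fx_n,x_m-x_n\rangle\le tk+(1-t)b_n,\quad\forall m,n.$$

Summing (2.4) with $y=x_m$, we obtain for $N>m$

$$\|x_N-x_m\|^2\le\sum_{n\ge m}\bigl(2\lambda_n(k+b_n/t)+\lambda_n^2\rho_n^2\bigr).$$

The right side tends to zero as $m\to\infty$, so $\{x_n\}$ is a Cauchy sequence. ∎

## 3 The self-adaptive iterative algorithm without continuity

**Algorithm 3.1** (He, Liu and Gibali [5])

*Step 1.* Choose $x_0\in C$. Set $x_1=P_C(x_0-Fx_0)$ and $n:=1$.

*Step 2.* If $x_n=x_{n-1}$, stop. Otherwise let $(u,v)$ range over the pairs of distinct points among $(x_k,x_{k-1})$ and $(x_k,x_0)$, $1\le k\le n$, and set

$$\eta_n=\min\frac{\langle Fu-Fv,u-v\rangle}{\|u-v\|^2},\qquad L_n=\max\frac{\|Fu-Fv\|}{\|u-v\|},\qquad\mu_n=\frac{\eta_n}{L_n^2}.$$

*Step 3.* Set $x_{n+1}=P_C(x_n-\mu_nFx_n)$, increase $n$, and go to Step 2.

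Both algorithms in this paper stop only at a solution, so we consider infinite runs. Note that $\eta\le\eta_n\le L_n$, and that $\eta_n$ and $\mu_n$ are nonincreasing.

**Lemma 3.2** *The numbers $E_n=\mu_n\rho_n^2$ satisfy*

$$E_n\le(1-\eta_n\mu_n)E_{n-1},\quad n\ge2.\tag{3.1}$$

*Consequently $\sum_{n\ge2}\mu_n^2\rho_n^2\le E_1/\eta$.*

*Proof* Put $a=\mu_{n-1}\eta_n$ and $\theta=\mu_n/\mu_{n-1}$. Both lie in $(0,1]$, and $\mu_{n-1}^2L_n^2=a/\theta$. Expanding the norm in (2.5) gives $\rho_n^2\le(1-2a+a/\theta)\rho_{n-1}^2$. Hence

$$E_n\le(\theta+a-2a\theta)E_{n-1}=\bigl(1-a\theta-(1-a)(1-\theta)\bigr)E_{n-1}.$$

Since $a\theta=\eta_n\mu_n$, this proves (3.1). The second claim follows from $\eta\mu_nE_n\le E_{n-1}-E_n$. ∎

For $z\in C$ define

$$h(z)=\limsup_{x,y\to z,\ x\ne y}\frac{\|Fx-Fy\|}{\|x-y\|^{1/2}}\in[0,\infty].$$

**Theorem 3.3** *For every $\eta$-strongly monotone $F:C\to\mathcal H$, the sequence generated by Algorithm 3.1 converges in norm to a point $z\in C$, and*

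$$\|z-x^*\|\le h(z)^2/\eta^2.\tag{3.2}$$

*Proof* Convergence follows from Lemmas 2.3 and 3.2. To prove (3.2), assume that $e:=\|z-x^*\|>0$ and $h(z)<\infty$. By Lemma 2.3, $\sum\mu_n<\infty$, so $\mu_n\to0$ and $L_n\to\infty$. Since $F$ is bounded near $z$, the sequence $\{\rho_n\}$ is bounded.

Fix $0<\beta<\eta e$. By (2.1) and (2.4), $e_n^2-e_{n+1}^2\ge\mu_n(2\eta e_n^2-\mu_n\rho_n^2)$. Dividing by $e_n+e_{n+1}\to2e$ shows that $e_n-e_{n+1}\ge\beta\mu_n$ for large $n$. Thus, for large $n$,

$$\|x_n-x_{n-1}\|\ge\beta\mu_{n-1}\ge\beta\mu_n,\qquad\|x_n-z\|\ge e_n-e\ge\beta\mu_n.\tag{3.3}$$

Infinitely many indices satisfy $L_n>L_{n-1}$. At each of them, $L_n$ is the quotient of a pair $(x_n,y_n)$ with $y_n\in\{x_{n-1},x_0\}$. If $x_0\ne z$, the quotients of the pairs $(x_n,x_0)$ are bounded. Hence $y_n\in\{x_{n-1},z\}$ at all large such indices, and (3.3) yields

$$\frac{\|Fx_n-Fy_n\|^2}{\|x_n-y_n\|}=L_n^2\|x_n-y_n\|\ge\beta L_n^2\mu_n\ge\beta\eta.$$

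Therefore $h(z)^2\ge\beta\eta$. Let $\beta\uparrow\eta e$. ∎

**Theorem 3.4** *Let $F$ be strongly monotone and $\alpha$-Hölder in a neighborhood of each point of $C$, with $1/2<\alpha\le1$. Then Algorithm 3.1 converges to the solution of $VI(C,F)$. The convergence is R-linear if $\alpha=1$. If $\alpha<1$, then*

$$\|x_n-x^*\|=O(n^{-\gamma}),\qquad\gamma=\frac{2\alpha-1}{2-2\alpha}.$$

*Proof* Here $h\equiv0$, so $x_n\to x^*$, and $x^*$ is a solution. If $L=\sup L_n$ is finite, then (2.2) and (3.1) give

$$\eta^2e_n^2\le E_n/\mu_n\le(L^2/\eta)E_1(1-\eta^2/L^2)^{n-1}.$$

Suppose that $L_n\to\infty$, and let $M$ be a Hölder constant near $x^*$. Since the run is infinite, $x_0\ne x^*$. So every large $k$ with $L_k>L_{k-1}$ satisfies

$$L_k=\|Fx_k-Fx_{k-1}\|/d_{k-1}\le Md_{k-1}^{\alpha-1}.$$

This forces $\alpha<1$. For these $k$, (2.5) gives

$$\rho_k\le(\mu_{k-1}^{-1}+L_k)d_{k-1}\le\frac{2L_k^2}{\eta}\Bigl(\frac M{L_k}\Bigr)^{1/(1-\alpha)}.$$

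Hence $E_k=O(L_k^{-2/p})$, where $p=(1-\alpha)/\alpha\in(0,1)$. Between these indices $L_n$ is constant and $E_n$ decreases. Thus $\mu_n\ge\eta/L_n^2\ge cE_n^p$ for some $c>0$ and all large $n$.

By (3.1), $E_{n-1}\ge E_n(1+c\eta E_n^p)$. Since $E_n$ is bounded, $E_n^{-p}-E_{n-1}^{-p}$ is bounded below by a positive constant for large $n$. So $E_n=O(n^{-1/p})$, and

$$\eta^2e_n^2\le E_n/\mu_n\le E_n^{1-p}/c=O(n^{-2\gamma}).\qquad∎$$

**Remark 3.5** The pairs $(x_k,x_0)$ serve in [5] to keep the iterates bounded. The proofs above remain valid when these pairs are omitted. Section 5 shows that (3.2) and the exponent $\gamma$ are sharp.

## 4 A modified algorithm and its optimality

The convergence of Algorithm 3.1 comes from (3.1). Its weakness is that one steep secant can make $E_n$ fall much faster than (3.1) requires, by making the step permanently small. We therefore prescribe the decay in (3.1) and solve for the step.

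Below, $\sigma$ estimates $\eta$, $\delta_n$ estimates $\|x_n-x^*\|$, and $\sigma\delta_n^2$ plays the role of $E_n$. A reference point $a$ and a radius $R$ are used to test these estimates.

**Algorithm 4.1**

*Step 1.* Choose $x_0\in C$. Set $\lambda_0=1$ and $x_1=P_C(x_0-Fx_0)$, and stop if $x_1=x_0$. Set $\sigma:=\eta_1$, with $\eta_1$ as in Algorithm 3.1, and $n:=1$.

*Step 2.* Compute $r_n=\|Fx_n-Fx_{n-1}+(x_{n-1}-x_n)/\lambda_{n-1}\|$, and stop if $r_n=0$.

- (a) If $n=1$ or $\|x_n-a\|>2R$, *reset*: put $\sigma:=\sigma/2$, then $\delta_n:=r_n/\sigma$ and $(a,R):=(x_n,\delta_n)$.
- (b) Otherwise, if $\delta_n\le R/2$, put $(a,R):=(x_n,\delta_n)$.

*Step 3.* With $s_n=(r_n^2+2\sigma^2\delta_n^2)^{1/2}$, set

$$\lambda_n=\frac{\sigma}{(s_n/\delta_n)^2},\qquad x_{n+1}=P_C(x_n-\lambda_nFx_n),\qquad\delta_{n+1}=\delta_n\sqrt{1-\sigma\lambda_n}.$$

Increase $n$ and go to Step 2.

**Remark 4.2** Each iteration uses one new value of $F$ and one projection. The quotient $s_n/\delta_n$ replaces $L_n$ and stands for the unobservable secant between $x_n$ and $x^*$.

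Steps inversely proportional to a squared gradient norm were used by Levy [8] for strongly convex minimization with known modulus. His linear rate assumes smoothness and that the unconstrained minimizer is feasible. Lowering a guess of the modulus after a failed test is also a known device; see, for example, [7].

We call $F$ *locally bounded* if it is bounded near each point of $C$. This holds if $F$ is continuous, and also if $C=\mathcal H$ [14].

**Theorem 4.3** *Let $F$ be $\eta$-strongly monotone and locally bounded. Then Algorithm 4.1 makes finitely many resets, and $\sigma\ge\eta/2$ throughout. From the last reset on,*

$$\|x_n-x^*\|\le12\delta_n=O(n^{-1/2}).\tag{4.1}$$

*Proof* By (2.5), $\rho_n\le r_n$. Hence

$$\sigma\lambda_n\le\tfrac12,\qquad\lambda_n^2\rho_n^2\le\sigma\lambda_n\delta_n^2.\tag{4.2}$$

First, suppose that a reset produces $\sigma\le\eta$. Then $e_n\le\delta_n$ by (2.2). This inequality persists, since (2.1), (2.4) and (4.2) give

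$$e_{n+1}^2\le(1-2\sigma\lambda_n)e_n^2+\sigma\lambda_n\delta_n^2\le(1-\sigma\lambda_n)\delta_n^2.$$

At every later test we have $\|x_n-a\|\le\delta_n+R\le2R$, so no further reset occurs. Since $\eta_1\ge\eta$, the first two claims follow.

Second, consider the indices from the last reset on. By (4.2), $\lambda_n^2\rho_n^2\le\delta_n^2-\delta_{n+1}^2$, so $\{x_n\}$ converges by Lemma 2.3. Therefore $\{Fx_n\}$ is bounded. Since $d_n/\lambda_n\le\|Fx_n\|$, so are $\{r_n\}$ and $\{s_n\}$. Put $W_n=\delta_n^{-2}$. Then

$$\Delta_n:=W_{n+1}-W_n=\sigma\lambda_nW_{n+1}\ge\sigma^2/s_n^2,\qquad W_{n+1}\le2W_n.\tag{4.3}$$

Thus $\delta_n=O(n^{-1/2})$. In particular $\prod(1-\sigma\lambda_n)=0$, so $\sum\lambda_n=\infty$ and $x_n\to x^*$.

Finally, each update (b) moves $a$ by at most $2R$ and at least halves $R$. There are infinitely many such updates, so the reference points converge to $x^*$. Hence every pair $(a,R)$ from the last reset on satisfies $\|a-x^*\|\le4R$. After Step 2 we have $\|x_n-a\|\le2R$ and $R\le2\delta_n$. This proves (4.1). ∎

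**Theorem 4.4** *Let $F$ be $\eta$-strongly monotone and locally bounded, and let (1.2) hold with $0<\alpha\le1$. There is an absolute constant $K$ such that Algorithm 4.1 satisfies*

$$\limsup_{n\to\infty}\,n\|x_n-x^*\|^{2-2\alpha}\le\frac K{1-\alpha}\frac{M^2}{\eta^2}\quad\text{if }\alpha<1,$$

$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le\exp\Bigl(-\frac{\eta^2}{KM^2}\Bigr)\quad\text{if }\alpha=1.$$

*Proof* When $Fx^*\ne0$, condition (1.2) gives no direct bound on $r_n$, so we control the ratios $s_{n+1}/s_n$ on average.

By Lemma 2.1, $x^*$ is a solution, so $g_n:=\langle Fx^*,x_n-x^*\rangle\ge0$. Choose $k$ after the last reset so that (1.2) applies to $x_n$ for all $n\ge k$. For these $n$,

$$\|Fx_n-Fx^*\|\le S_n:=12M\delta_n^\alpha.$$

Hence $\langle Fx_n,x_n-x_{n+1}\rangle\le g_n-g_{n+1}+S_nd_n$. By monotonicity, also $\langle Fx_n,x_{n+1}-x^*\rangle\ge g_{n+1}-S_nd_n$. Applying (2.3) with $y=x_n$ and with $y=x^*$ gives

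$$d_n^2\le2\lambda_n(g_n-g_{n+1})+\lambda_n^2S_n^2,\tag{4.4}$$

$$2\lambda_ng_{n+1}\le e_n^2-e_{n+1}^2+\lambda_n^2S_n^2.\tag{4.5}$$

We have $r_{n+1}^2\le2d_n^2/\lambda_n^2+8S_n^2$ and $s_n^{-2}=\lambda_nW_n/\sigma$. Therefore (4.3) and (4.4) imply

$$\frac{s_{n+1}^2}{s_n^2}\le\frac4\sigma(g_n-g_{n+1})W_n+\Bigl(\frac{10S_n^2}{\sigma^2}+2\delta_n^2\Bigr)\Delta_n.$$

Put $V_n=(4g_n/\sigma+2e_n^2)W_n\ge0$. By (4.3), (4.5) and $\sigma\lambda_n\le1/2$,

$$\begin{aligned}\frac4\sigma(g_n-g_{n+1})W_n&=\frac4\sigma(g_nW_n-g_{n+1}W_{n+1})+4\lambda_ng_{n+1}W_{n+1}\\&\le V_n-V_{n+1}+\Bigl(2e_n^2+\frac{S_n^2}{\sigma^2}\Bigr)\Delta_n.\end{aligned}$$

Together with (4.1) and $1+\ln t\le t$, this yields

$$1+\ln\frac{s_{n+1}^2}{s_n^2}\le V_n-V_{n+1}+\Bigl(290\delta_n^2+\frac{11S_n^2}{\sigma^2}\Bigr)\Delta_n.\tag{4.6}$$

By (4.3), $\delta_n^{2\beta}\Delta_n\le2\int_{W_n}^{W_{n+1}}w^{-\beta}\,dw$ for $0<\beta\le1$. Sum (4.6) over $k\le n<N$, and use $s_N^2\ge2\sigma^2/W_N$ and $\sigma\ge\eta/2$. With an absolute constant $K_0$, we obtain

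$$N\le O(1)+581\ln W_N+K_0\frac{M^2}{\eta^2}\int_{W_k}^{W_N}w^{-\alpha}\,dw.$$

Recall that $W_N\to\infty$ and $e_N\le12W_N^{-1/2}$. For $\alpha<1$, divide by $W_N^{1-\alpha}$. For $\alpha=1$, divide by $\ln W_N$ and use $M\ge\eta$. ∎

We now show that these rates are optimal. A *deterministic method* is any rule that chooses $x_n\in C$ from the values $Fx_0,\dots,Fx_{n-1}$. It may know $C$ and all the constants. The proof uses the resisting oracle of Nemirovsky and Yudin [10]. The new point is to switch off their nonsmooth maximum near the solution, at every scale, while keeping monotonicity.

**Theorem 4.5** *Let $0<\alpha\le1$, and let $\mathcal H$ be separable and infinite-dimensional. There are a bounded closed convex set $C\subset\mathcal H$ and a constant $K_\alpha$ with the following property. For every integer $m\ge1$ and every deterministic method, there is a $1$-strongly monotone $F:C\to\mathcal H$ with a zero $x^*$ such that*

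$$\|Fx\|\le K_\alpha\sqrt m\,\|x-x^*\|^\alpha,\quad\forall x\in C,\tag{4.7}$$

*and, for all $n>m$,*

$$\|x_n-x^*\|\ge\begin{cases}\frac14(m/n)^{1/(2-2\alpha)},&\alpha<1,\\[2pt]2^{-1-n/m},&\alpha=1.\end{cases}$$

Here $M^2/\eta^2=K_\alpha^2m$, so these bounds match Theorem 4.4.

*Proof* **Construction.** Write $\mathcal H=\bigoplus_{j\ge0}\mathcal H_j$ with each $\mathcal H_j$ infinite-dimensional, and let $x^{(j)}$ be the component of $x$ in $\mathcal H_j$. Put

$$R_j=2^{-j},\qquad m_j=\lceil m4^{j(1-\alpha)}\rceil,\qquad C=\{x:\|x^{(j)}\|\le R_j\text{ for all }j\}.$$

Split the positive integers into consecutive blocks $I_0,I_1,\dots$ with $|I_j|=m_j+1$. Give the last index of $I_j$ the weight $w_i=\sqrt3R_j/2$, and the other indices the weight $w_i=R_j/(2\sqrt{m_j})$. Let $v_1,v_2,\dots$ be orthonormal vectors, to be chosen later, with $v_i\in\mathcal H_j$ for $i\in I_j$. Set

$$b_j=\sum_{i\in I_j}w_iv_i,\qquad x^*=\sum_jb_j.$$

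Then $\|b_j\|=R_j$ and $x^*\in C$. For $x\in C$ define

$$y_i=1-\frac{\langle x,v_i\rangle}{w_i},\qquad t_j=1-\frac{\langle x,b_j\rangle}{R_j^2},$$

$$\phi_j=\max_{i\le\max I_j}y_i-t_j,\qquad\tau_j=\min\{2t_j,1\}.$$

The number $t_j$ is nonnegative and is a convex combination of the $y_i$ with $i\in I_j$. So $\phi_j$ is nonnegative and convex on $C$, and $\tau_j$ is nonnegative and concave.

Let $i_j$ be the least index attaining the maximum in $\phi_j$. Then $\phi_j'=b_j/R_j^2-v_{i_j}/w_{i_j}$ is a subgradient of $\phi_j$. A supergradient of $\tau_j$ is $\tau_j'=-2b_j/R_j^2$ if $t_j<1/2$, and $\tau_j'=0$ otherwise. Define

$$Fx=x-x^*+\sum_jT_jx,\qquad T_j=R_j^2(\tau_j\phi_j'-\phi_j\tau_j').$$

**Growth.** Put $\epsilon_j=\|x^{(j)}-b_j\|\le2R_j$, $a_j=\sqrt{m_j}\,\epsilon_j$ and $e=\|x-x^*\|$. If $e>0$, splitting the sum according to whether $R_j\ge e$ gives

$$\sum_ja_j^2\le2m\sum_jR_j^{2\alpha-2}\epsilon_j^2\le2m\Bigl(1+\frac4{1-4^{-\alpha}}\Bigr)e^{2\alpha}.\tag{4.8}$$

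For $e=0$ this bound is trivial. We have $\tau_j\le2\epsilon_j/R_j$. For $i\in I_l$ we have $1/w_i\le2\sqrt{m_l}/R_l$ and $|y_i|\le2a_l/R_l$. Hence $T_jx$ is the sum of two vectors:

- a multiple of $b_j$, of norm at most $(\tau_j+2\phi_j)R_j\le2a_j+4\sum_{l\le j}2^{l-j}a_l$;
- the vector $-R_j^2\tau_jv_{i_j}/w_{i_j}$, which lies in some $\mathcal H_l$ with $l\le j$ and has norm at most $4\cdot2^{l-j}a_j$.

The vectors of the second kind that lie in $\mathcal H_l$ have total norm at most $4\sum_{j\ge l}2^{l-j}a_j$. Convolution with $(2^{-k})_{k\ge0}$ has norm at most $2$ on $\ell^2$. So the series defining $F$ converges, and

$$\|Fx\|\le e+18\Bigl(\sum_ja_j^2\Bigr)^{1/2}\le19\Bigl(\sum_ja_j^2\Bigr)^{1/2}.$$

With (4.8), this proves (4.7).

**Monotonicity.** As for operators associated with saddle functions [15], the subgradient and supergradient inequalities give

$$\langle T_jx,x-u\rangle\ge R_j^2\bigl(\phi_j(x)\tau_j(u)-\tau_j(x)\phi_j(u)\bigr),\quad\forall x,u\in C.$$

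The right side changes sign when $x$ and $u$ are exchanged. Thus each $T_j$ is monotone, and $F$ is $1$-strongly monotone.

**Choice of the vectors.** Suppose that $x\in C$ is orthogonal to $v_i$ for all $i>n$. We claim that $Fx=x+\sum_j(T_jx-b_j)$ is determined by $x$ and $v_1,\dots,v_{n+1}$.

This is clear for the terms with $\max I_j\le n$. If $\max I_j>n$, then $x$ is orthogonal to the last vector of block $j$. The rest of $b_j$ has norm $R_j/2$, so $t_j\ge1/2$. Hence

$$T_jx-b_j=-R_j^2v_{i_j}/w_{i_j}.$$

Since $y_i=1$ for all $i>n$, the index $i_j$ is at most $n+1$ and is determined by $y_1,\dots,y_n$. This proves the claim.

Now run the method. When it produces $x_n$, choose the unit vector $v_{n+1}$ in its prescribed subspace, orthogonal to $x_0,\dots,x_n$ and $v_1,\dots,v_n$. By the claim, this fixes $Fx_n$ whatever the later choices are. The process therefore defines a single operator $F$, with $x_n\perp v_i$ for all $i>n$.

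Let $n>m$ and $n+1\in I_j$, so that $j\ge1$. The last vector of block $j$ shows that $\|x_n-x^*\|\ge2^{-j-1}$. If $\alpha=1$, then $j\le n/m$. If $\alpha<1$, then $n\ge m_{j-1}\ge m4^{(j-1)(1-\alpha)}$. Both bounds follow. ∎

## 5 Examples

The following examples show that the results of Sect. 3 are sharp. In all of them $C=\mathcal H=\mathbb R$.

**Example 1** (A wrong limit from every $x_0\ge2$) Let $\varepsilon=1/100$ and

$$F(x)=\varepsilon^2(1+t)+\varepsilon\sqrt{t_+}+(x-1)_+,\qquad t=\min\{x,1\}.$$

This operator is strongly monotone, locally $1/2$-Hölder, and affine near its zero $x^*=-1$.

Run Algorithm 3.1 from $x_0\ge2$. Then $x_1=1-1.02\varepsilon$ and $L_1\ge1/2$, so $\mu_1\le2$ and $0.96<x_2<x_1$. Hence $\eta_n\le\varepsilon$ for $n\ge2$.

Suppose that $n\ge2$ and $0<x_{n-1}/2\le x_n<x_{n-1}<1$. Then $L_n\ge\max\{1/2,\varepsilon/\sqrt{8x_n}\}$, so

$$\mu_n\le\min\{4\varepsilon,\,8x_n/\varepsilon\}.$$

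If $x_n\ge10\varepsilon^2$, then $\mu_nF(x_n)\le5\varepsilon^2\le x_n/2$. Otherwise $F(x_n)\le6\varepsilon^2$ and $\mu_nF(x_n)\le48\varepsilon x_n\le x_n/2$. By induction all iterates are positive. Since $h=0$ on $(0,\infty)$, Theorem 3.3 shows that $x_n\to0\ne x^*$.

The next two examples share a construction. Fix $b>1$, $\eta=1/(4b)$ and positive integers $N_k$. Let $\ell_0,\ell_1,\dots$ be the sequence of slopes

$$\tfrac12,\ \eta,\ \tfrac b2,\ \underbrace{\eta,\dots,\eta}_{N_1},\ \tfrac{b^2}2,\ \underbrace{\eta,\dots,\eta}_{N_2},\ \tfrac{b^3}2,\ \dots$$

Put $\mu_0=1$ and $\mu_n=\min_{i<n}\ell_i/\max_{i<n}\ell_i^2$ for $n\ge1$. Starting from $x_0=0$ and $f_0=1$, define

$$x_{n+1}=x_n-\mu_nf_n,\qquad f_{n+1}=(1-\mu_n\ell_n)f_n.$$

Since $\mu_n\ell_n<1$, the numbers $f_n$ are positive and decrease to some $f_\infty\ge0$. Since $x_n-x_{n+1}\le(f_n-f_{n+1})/\eta$, the points $x_n$ decrease to some finite $z$.

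Let $F$ be the continuous function with $F(x_n)=f_n$ that is affine on each $[x_{n+1},x_n]$ and has slope $\eta$ outside $[z,0]$. It is $\eta$-strongly monotone, and $z-x^*=f_\infty/\eta$. The secant slope of $(x_n,x_0)$ is an average of $\ell_0,\dots,\ell_{n-1}$. So Algorithm 3.1 generates exactly $\{x_n\}$.

For $k\ge1$, call the interval of slope $b^k/2$ the $k$th *ramp*, and let $p_k$ be the value of $F$ at its right end. This ramp has length $b^{1-2k}p_k$ and rise $b^{1-k}p_k/2$. The next $N_k$ steps have step size $b^{-1-2k}$.

The increment of $F$ on an interval $J$ is at most $\eta|J|+U(J)$, where $U(J)$ is the rise on the ramps within $J$. We bound $U(J)$ in two cases.

- (i) If $J$ meets only one ramp, then for $0<\alpha\le1$ the quotient $U(J)/|J|^\alpha$ is at most its value on that ramp.
- (ii) If $J$ meets several ramps and $k$ is their least index, then $J$ contains the $N_k$ steps after ramp $k$, and $U(J)\le b^{2-k}p_k/(2b-2)$.

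**Example 2** (The constant in (3.2) is sharp) Take all $N_k$ equal to an integer $N\ge b^4/(b-1)^2$. Then $\sum\mu_n\ell_n<\infty$, so $f_\infty>0$. In case (ii), $|J|\ge Nb^{-1-2k}f_\infty$. In both cases we obtain $U(J)^2/|J|\le b^2\eta p_k^2/f_\infty$. Letting $J$ shrink to $z$ gives

$$h(z)^2\le b^2\eta f_\infty=b^2\eta^2|z-x^*|.$$

Since $b>1$ is arbitrary, no factor smaller than $1$ can be inserted on the right of (3.2).

**Example 3** (The exponent $\gamma$ is sharp) Let $1/2<\alpha<1$, and take $b=2$ and $N_k=\lceil16\gamma4^k\ln4\rceil$. Each of the $N_k$ steps after ramp $k$ multiplies $f_n$ by $1-4^{-k}/16$, and the ramp multiplies it by $1-2^{-k}$. Hence $p_k\asymp4^{-k\gamma}$ and $z=x^*$.

These $N_k$ steps have total length of order $4^{-k\gamma}$ and occur at indices $n\asymp4^k$. Thus

$$x_n-x^*\asymp f_n\asymp n^{-\gamma}.$$

Ramp $k$ has length of order $4^{-k(1+\gamma)}$ and rise of order $4^{-k(1/2+\gamma)}$. Since $\alpha(1+\gamma)=1/2+\gamma$, we have $U(J)=O(|J|^\alpha)$ in case (i). In case (ii), $U(J)=O(|J|)$. So $F$ is locally $\alpha$-Hölder and attains the rate in Theorem 3.4.

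The operators of Examples 1–3 all satisfy (1.2) with exponent $1$. Algorithm 4.1 therefore converges linearly on each of them.

## 6 Conclusions

The step $\eta_n/L_n^2$ gives a norm-convergent sequence for every strongly monotone operator, but roughness away from the solution can slow it down or stop it at a wrong point. Prescribing the decay in (3.1) gives a method with the same cost per iteration. For locally bounded operators, its asymptotic rate bounds depend only on $\eta$ and on the growth condition (1.2) at the solution. No deterministic method improves these bounds on that class, apart from constants depending on $\alpha$.

Theorem 4.4 does not bound the initial phase of a run. The operators in Theorem 4.5 act in infinite dimensions and are discontinuous away from the solution, so that theorem does not exclude faster methods for operators that are Hölder continuous everywhere.
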